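# Deconvolution of unbounded densities in the sparse zone: when positivity removes the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability density $f$ on $\mathbb R^d$ is estimated under $\mathbb L_p$-loss from $n$ observations with density $f\star g$. The target lies in an anisotropic Nikol'skii class with a finite critical embedding exponent $q$. The known noise density $g$ is moderately ill-posed with exponents $\mu_1,\dots,\mu_d$, has a regular Fourier transform, and is integrable enough to keep $f\star g$ bounded. Under these conditions we find the exact order of the minimax risk in the whole sparse zone, a question left open by Lepski and Willer. Inside this zone, for $p<q$, their lower bound $(\ln n/n)^{\varrho}$ for signed functions holds for densities if and only if $\mu_j<1/2$ in every direction whose integrability index is below $q$. Otherwise, and in particular when $g$ is bounded, the rate is $n^{-\varrho}$. In that case we also find the risk uniformly in a large bound on $\|f\|_\infty$, and the minimax volume of the set where the error exceeds a given large height. On the boundary with the dense zone we determine an additional logarithmic factor.

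*Keywords:* $\mathbb L_p$-risk; deconvolution; minimax rates; Nikol'skii spaces; positivity; unbounded densities

## 1. Introduction

Most deconvolution estimators ignore the fact that a density is nonnegative, and in the classical settings this does not affect their rate. We describe a setting where it does, and determine by how much.

**Deconvolution model.** One observes
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n, \tag{1.1}$$
where all the vectors $X_i,Y_i\in\mathbb R^d$ are independent. The $X_i$ have an unknown density $f$ and the $Y_i$ have a known density $g$.

**Convolution structure density model.** Lepski and Willer [13] embed (1.1) in a larger model. There the sample has density $(1-\alpha)f+\alpha[f\star g]$, and $f$ is any member of an $\mathbb L_1$-ball for which this expression is a probability density. We consider only $\alpha=1$. The larger model then differs from (1.1) in that $f$ may change sign, so we call it the *signed model*.

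**The minimax framework.** For a set $\mathcal F$ of densities let
$$\phi_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\big(\mathbb E_f\|\hat f-f\|_p^p\big)^{1/p},$$
with the infimum over all estimators. We study the set $\Sigma$ of probability densities in the Nikol'skii class $\mathbb N_{\vec r,d}(\vec\beta,\vec L)$, and its subsets $\Sigma_M=\{f\in\Sigma:\|f\|_\infty\le M\}$. Thus $\Sigma_\infty=\Sigma$.

**Overview of the existing results.** Global rates for moderately ill-posed deconvolution were obtained in [6, 7] in dimension one and in [2, 19] for anisotropic classes. For direct observations the sparse zone appears in [4], and bounded anisotropic classes are treated in [8]. That unboundedness changes the direct problem is known from [1, 9, 20].

The closest work is [13]. Its Theorem 1 bounds the risk from below in the tail, dense and sparse zones. In the sparse zone the bound has the form $(\ln n/n)^{\varrho}$. It is proved in the signed model for all noise exponents $\mu_j$, but for unbounded densities only when every $\mu_j$ is below $1/2$. The remaining case is stated as an open problem in the first remark after that theorem, and is raised again in [14]. This case contains all bounded noise densities whose exact decay exponents are the $\mu_j$, the Laplace density among them. Under further restrictions on the parameters, the adaptive estimator of [14, 15] attains $(\ln n/n)^\varrho$ inside the sparse zone.

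We solve this problem under Assumptions A–C below. They require a finite embedding exponent $q$, two-sided polynomial decay of the Fourier transform of $g$ with control of its mixed derivatives, and $g\in\mathbb L_s$ for some $s>q/(q-1)$. It turns out that the restriction in [13] cannot be dropped. For bounded noise, inside the sparse zone and for $p<q$, an estimator using $f\ge0$ attains $n^{-\varrho}$, which is impossible in the signed model. We give the exact condition on $\vec\mu$ under which this happens, and show how the logarithm fades as the bound $M$ grows. Our estimators depend on the class parameters; adaptation is not addressed.

Section 2 contains the assumptions and Section 3 the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. The technical lemmas are proved in the Appendix.

## 2. Definitions and assumptions

We write $\nu$ for Lebesgue measure and $\check F$ for the Fourier transform of $F$.

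**Anisotropic Nikol'skii classes.** Fix $\vec\beta,\vec L\in(0,\infty)^d$, $\vec r\in[1,\infty]^d$ and integers $k_j>\beta_j$. Let $\Delta^k_{u,j}$ be the difference of order $k$ with step $u$ in the $j$th variable.

**Definition 1.** The class $\mathbb N_{\vec r,d}(\vec\beta,\vec L)$ consists of the functions $F$ with $[F]\le1$, where
$$[F]=\max_{j}L_j^{-1}\max\Big\{\|F\|_{r_j},\ \sup_{u\ne0}|u|^{-\beta_j}\|\Delta^{k_j}_{u,j}F\|_{r_j}\Big\}.$$

We suppose that $L_j\ge\underline L$ for a fixed $\underline L>0$. We also suppose that $L_j\ge1$ whenever $r_j=1$, since otherwise $\Sigma$ is empty.

Fix $\vec\mu\in(0,\infty)^d$. Following [13], put for $\alpha\in\{0,1\}$
$$\frac1{\beta(\alpha)}=\sum_j\frac{2\alpha\mu_j+1}{\beta_j},\qquad \frac1{\omega(\alpha)}=\sum_j\frac{2\alpha\mu_j+1}{\beta_jr_j},\qquad L(\alpha)=\prod_jL_j^{(2\alpha\mu_j+1)/\beta_j},$$
and abbreviate $\omega=\omega(1)$.

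**Assumption A.** $r^*:=\max_jr_j<\infty$ and $\omega(0)<1$.

This is the range in which the problem arises. When Assumption A fails, the bound in [13, Theorem 1] has the same order as the bound in [13, Theorem 2], which holds for densities and all $\vec\mu$.

Define $q_0$, $q$ and $p_0$ by
$$\frac1{q_0}=\beta(0)\Big(\frac1{\omega(0)}-1\Big),\qquad q=q_0\vee r^*,\qquad p_0=\omega\Big(2+\frac1{\beta(1)}\Big).$$
The ratio $\beta(\alpha)/\omega(\alpha)$ is a weighted mean of the $1/r_j$. Hence $q_0$ and $p_0$ both exceed $\min_jr_j\ge1$. In particular, the number
$$\mu^*=\max\{\mu_j:\ r_j<q\}$$
is well defined.

Let $\Lambda$ be the least of the following numbers: the $L_j$ with $r_j=q$, and $L(0)^{\beta(0)}$ if $q_0=q$. Put
$$W(A)=(\Lambda/A)^q,\qquad A>0 .$$
Lemma 2 below shows that $\nu\{f>A\}\le CW(A)$ for $f\in\Sigma$.

**Assumptions on the density $g$.** For $J\subset\{1,\dots,d\}$ let $\mathfrak D^J=\prod_{j\in J}\partial/\partial t_j$, in the weak sense. Here $\mathfrak D^\emptyset$ is the identity.

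**Assumption B.** For some $\Upsilon>0$ and all $J$, $\ |\mathfrak D^J\check g(t)|\le\Upsilon\prod_j(1+t_j^2)^{-\mu_j/2}$.

**Assumption C.** For some $\Upsilon_0>0$, $\ |\check g(t)|\ge\Upsilon_0\prod_j(1+t_j^2)^{-\mu_j/2}$. Moreover, $g\in\mathbb L_s$ for some $s>q/(q-1)$.

Assumption B follows from Assumptions 1 and 2 of [13]. Both B and C hold for a product of Laplace densities, with $\mu_j=2$. They also hold for a product of Gamma densities with shape parameters $\mu_j>1/q$.

Assumption C has two consequences. First, $\Sigma$ is bounded in $\mathbb L_{s'}$, where $s'<q$ is the exponent conjugate to $s$. So there is $Q\ge1$ with
$$\sup_{f\in\Sigma}\|f\star g\|_\infty\le Q .$$
For bounded $g$ we take $Q=1\vee\|g\|_\infty$.

Second, $p_0<q$. Indeed, the terms $(q/r_j-1)/\beta_j$ are nonnegative, and their sum is at least $q$ because $q\ge q_0$. Therefore
$$\frac{q-p_0}{\omega}=\sum_j(2\mu_j+1)\frac{q/r_j-1}{\beta_j}-2\ge q\big(2\min_j\mu_j+1\big)-2 .$$
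This is positive if $q>2$. If $q\le2$, then $g\in\mathbb L_2$, which forces all $\mu_j>1/2$, and the expression is again positive.

## 3. Main results

In the terminology of [13], the sparse zone is $p\ge p_0$. For $p<q$ it is called sparse zone 1 if $q>r^*$ and sparse zone 2 if $q=r^*$. In both cases the exponent $\varrho(1)$ of [13, Theorem 1] equals
$$\varrho=\frac{\omega\,(q-p)}{p\,(q-p_0)} .$$

**Unbounded case.** Put
$$\theta=\omega\sum_{j:\,r_j=p_0}\frac{2\mu_j+1}{\beta_jr_j}.$$
Since $\min_jr_j<p_0$, we have $0\le\theta<1$.

**Theorem 1.** *Let Assumptions A–C hold and let $\vec L$ be fixed.*

(i) *If $p_0<p<q$, then, as $n\to\infty$,*
$$\phi_n(\Sigma)\asymp\begin{cases}n^{-\varrho},&\mu^*\ge1/2,\\[2pt](\ln n/n)^{\varrho},&\mu^*<1/2.\end{cases}$$

(ii) *If $p=p_0$, then $\phi_n(\Sigma)\asymp(\ln n)^{(1-\theta)/p}(\ln n/n)^{\omega/p}$.*

(iii) *If $q\le p<\infty$, then $\inf_n\phi_n(\Sigma)>0$.*

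*The lower bounds need only Assumptions A and B.*

We make three comments.

$1^0$. If $g$ is bounded, then $g\in\mathbb L_2$ and all $\mu_j>1/2$, so the rate in (i) is $n^{-\varrho}$. For Laplace noise, [13, Theorem 1] bounds the risk in the signed model from below by $c(\ln n/n)^\varrho$. The two models therefore have different minimax rates.

$2^0$. In sparse zone 1 we have $\mu^*=\max_j\mu_j$. There the condition $\vec\mu\in[0,1/2)^d$ of [13] is necessary as well as sufficient for the logarithm in (i), and the endpoint $1/2$ cannot be included. In sparse zone 2, directions with $r_j=r^*$ do not count. For example, take $d=2$, $\vec\beta=(1/4,1/4)$, $\vec r=(2,10)$ and Gamma noise. Then $q=10$. The logarithm is present for $\vec\mu=(1/4,2)$ and absent for $\vec\mu=(2,1/4)$.

$3^0$. Part (ii) raises the lower bound of [13] by the unbounded factor $(\ln n)^{(1-\theta)/p}$. Part (iii) extends its inconsistency statement for densities to all $\vec\mu$.

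**From the bounded to the unbounded case.** Let $\delta=L(1)/n$ and $A_n=(\Lambda^q\delta^{-\omega})^{1/(q-p_0)}$. Define
$$V_n(A)=\begin{cases}A^{-p_0}\big[\delta\ln(eA_n/A)\big]^{\omega},&0<A\le A_n,\\[2pt] W(A),&A>A_n.\end{cases}$$
This function is continuous, and logarithmic differentiation gives
$$t^{-q-\omega}\le V_n(tA)/V_n(A)\le t^{-p_0},\qquad t\ge1. \tag{3.1}$$

In the next two theorems $n_0$ and $A_0$ may depend on $\vec L$. The constant $c>0$ does not, and $C$ depends on $\vec L$ only through $Q$. For bounded $g$, both $c$ and $C$ are thus independent of $\vec L$.

**Theorem 2.** *Let Assumptions A–C hold, $\mu^*\ge1/2$ and $p_0<p<q$. For all $n\ge n_0$ and all $M\in[A_0,\infty]$, with $\bar M=M\wedge A_n$,*
$$c\le\frac{\phi_n(\Sigma_M)}{\bar M^{1-p_0/p}\big[\delta\ln(eA_n/\bar M)\big]^{\omega/p}}\le C .$$

For fixed $M$ this is the rate $(\ln n/n)^{\omega/p}$ of [13, Theorem 2]. At $M=A_n/\ln n$ the factor $\ln n$ has become $\ln\ln n$, and at $M=A_n$ it has disappeared. For $M=\infty$ the denominator equals
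$$\Lambda^{q(p-p_0)/(p(q-p_0))}\,\delta^{\varrho}.$$
The power of $\Lambda$ agrees with the one in [13] in sparse zone 1. In sparse zone 2 it is absent from the bound in [13].

**Bounds for the distribution of the error.** The function $V_n$ itself is a minimax rate.

**Theorem 3.** *Let Assumptions A–C hold and $\mu^*\ge1/2$. For $n\ge n_0$ there is one estimator $\hat f^*$ such that, for all $A\ge A_0$,*
$$cV_n(A)\le\inf_{\hat f}\sup_{f\in\Sigma}\mathbb E_f\,\nu\{|\hat f-f|>A\}\le\sup_{f\in\Sigma}\mathbb E_f\,\nu\{|\hat f^*-f|>A\}\le CV_n(A).$$
*The last inequality holds for all $A>0$. In particular, $\hat f^*$ is rate-optimal on $\Sigma$ for all $p\in(p_0,q)$ simultaneously.*

## 4. Estimators attaining the bounds

For each height $A$ we build an estimator whose error exceeds a multiple of $A$ only on a small set. We then combine these estimators.

The constants $c,C$ may depend on $d,p,\vec\beta,\vec r,\vec\mu,k_j,g,\underline L$ and, in this section, on $Q$. In arguments that concern only Theorem 1 they may also depend on $\vec L$. The meaning of "$n$ large" may always depend on $\vec L$.

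### 4.1. Technical lemmas

For $\sigma\in(0,\infty)^d$ put $|\sigma|=\prod_j\sigma_j$ and $G(\sigma)=\prod_j\sigma_j^{2\mu_j+1}$. To a height $A$ and a volume $V$ attach the bandwidths
$$\sigma_j(A,V)=\big(AV^{1/r_j}/L_j\big)^{1/\beta_j}.$$
For $\sigma=\sigma(A,V)$ the definitions give
$$|\sigma|=V\Big(\frac{AV^{1/q_0}}{L(0)^{\beta(0)}}\Big)^{1/\beta(0)},\qquad nA^2G(\sigma)=\frac{(A^{p_0}V)^{1/\omega}}{\delta}. \tag{4.1}$$

Bandwidths indexed by the size of the error are used in the risk analysis of [8, 11], and we take our kernel from those papers. Let $\zeta$ be a smooth function with integral one, supported in $\{|y|\le1/\max_jk_j\}$, and put
$$\mathcal K_j(y)=\sum_{i=1}^{k_j}\binom{k_j}{i}\frac{(-1)^{i+1}}{i}\,\zeta(y/i),\qquad K_\sigma(x)=\prod_j\sigma_j^{-1}\mathcal K_j(x_j/\sigma_j).$$
Let $T_{j,h}$ be convolution with $h^{-1}\mathcal K_j(\cdot/h)$ in the $j$th variable, and let $T^J_\sigma=\prod_{j\in J}T_{j,\sigma_j}$.

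**Lemma 1.** *Let $f\in\Sigma$ and $J\subset J'\subset\{1,\dots,d\}$. Then $T^{J'}_\sigma f-T^J_\sigma f=\sum_{j\in J'\setminus J}e_j$, where $\|e_j\|_{r_j}\le CL_j\sigma_j^{\beta_j}$. If $\sigma_j=\sigma_j(A,V)$ for all $j\notin J$, then*
$$\nu\{|K_\sigma\star f-T^J_\sigma f|>A\}\le CV .$$

The next lemma is a limiting embedding of a known type; see [18]. We prove it in order to have the dependence on $\vec L$.

**Lemma 2.** *Let $f\in\Sigma$ and let $\mathfrak m$ be a signed measure with total variation $\|\mathfrak m\|<\infty$. Then*
$$\nu\{|\mathfrak m\star f|>A\}\le C\|\mathfrak m\|^q\,W(A),\qquad A>0.$$
*The constant does not depend on $Q$.*

For a real, smooth, compactly supported $\Phi$ put
$$\|\Phi\|_{\vec\mu}^2=\int|\check\Phi(t)|^2\prod_j(1+t_j^2)^{\mu_j}\,dt .$$
Let $D_\Phi$ be the inverse Fourier transform of $\check\Phi/\check g$. It is real, bounded and continuous, and $\mathbb E_fD_\Phi(x-Z_1)=\Phi\star f(x)$.

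For an integer $1\le k\le n/2$, form $2k-1$ disjoint groups of $\lfloor n/(2k-1)\rfloor$ observations. Let $\widehat\Phi^{(k)}(x)$ be the median of the group means of $D_\Phi(x-Z_i)$. This is the median-of-means device of [17]; see [16] for a different use of it in deconvolution.

**Lemma 3.** *There is $c_*>0$ with the following property. If $k\|\Phi\|_{\vec\mu}^2\le c_*nA^2$ and $f\in\Sigma$, then*
$$\mathbb P_f\big(|\widehat\Phi^{(k)}(x)-\Phi\star f(x)|>A\big)\le e^{-k}\pi_{\Phi,f}(x),$$
*where $0\le\pi_{\Phi,f}\le1$ and $\int\pi_{\Phi,f}\le1$.*

Finally we construct nonnegative majorants of $|K_\sigma|$ whose convolutions with $f$ can be estimated with small variance. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $m\ge1$ put
$$\chi_m(y)=\frac1m\sum_{i=0}^{m-1}\chi(2^{-i}y),\qquad \Phi_m(x)=\frac{\prod_j\|\mathcal K_j\|_\infty}{|\sigma|}\,\chi_m\Big(\frac{x_1}{\sigma_1}\Big)\prod_{j\ge2}\chi\Big(\frac{x_j}{\sigma_j}\Big).$$
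The function $\chi_m$ is the logarithmic cut-off familiar from potential theory.

**Lemma 4.** *Let $\sigma\in(0,1]^d$. Then $\|K_\sigma\|^2_{\vec\mu}\le C/G(\sigma)$, $\ \Phi_m\ge|K_\sigma|$ and $\|\Phi_m\|_1\le C2^m$. If $\mu_1\ge1/2$ and $2^m\sigma_1\le1$, then*
$$\|\Phi_m\|^2_{\vec\mu}\le\frac{C}{m\,G(\sigma)} .$$

### 4.2. Estimation at one height

**Proposition 1.** *There are constants $\gamma\ge1$, $k_0\ge q+1$ and $V_0\in(0,1)$, the last of which may depend on $\vec L$, such that the following holds. Let $A,V>0$ and an integer $k\ge1$ satisfy*
$$(A^{p_0}V)^{1/\omega}\ge\gamma k\delta,\qquad k+\ln_+(1/V)\le n/2 . \tag{4.2}$$

(a) *Some estimator satisfies $\sup_{f\in\Sigma}\mathbb E_f\,\nu\{|\hat f-f|>4A\}\le C(V+e^{-k})$.*

(b) *If $\mu^*\ge1/2$, $k\ge k_0$ and $V\le V_0$, then some estimator satisfies*
$$\sup_{f\in\Sigma}\mathbb E_f\,\nu\{|\hat f-f|>4A\}\le C\big(V+e^{-k}W(A)\big).$$

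The factor $W(A)$ in (b) is what positivity provides. When $V\asymp W(A)$, it lets us take $k$ constant rather than of order $\ln n$.

*Proof.* $1^0$. Let $\sigma=\sigma(A,V)$. If some $\sigma_j>1$, then $\nu\{f>A\}\le(L_j/A)^{r_j}<V$. If $V>W(A)$, then $\nu\{f>A\}\le CV$ by Lemma 2. In both cases $\hat f=0$ suffices. So assume that $\sigma\in(0,1]^d$ and $V\le W(A)$.

Put $F=K_\sigma\star f$. Lemma 1 gives $\nu\{|F-f|>A\}\le CV$, so it remains to bound $\mathbb E_f\,\nu\{|\hat f-F|>3A\}$. By (4.1) and (4.2), $nA^2G(\sigma)\ge\gamma k$. For $\gamma$ large enough, Lemmas 3 and 4 yield
$$\mathbb P_f\big(|\widehat K_\sigma^{(k)}(x)-F(x)|>A\big)\le e^{-k}\pi_{K_\sigma,f}(x). \tag{4.3}$$
Integration over $x$ proves (a), with $\hat f=\widehat K^{(k)}_\sigma$.

$2^0$. For (b), number the coordinates so that $r_1<q$ and $\mu_1\ge1/2$. Put
$$a=\frac{1/r_1-1/q}{\beta_1}>0,\qquad k_0=\max\{2/a,\ q+1\},\qquad m^*=\Big\lceil\frac{\ln(1/V)}{k}\Big\rceil .$$
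The inequality $V\le W(A)$ gives $\sigma_1\le(\Lambda/L_1)^{1/\beta_1}V^a$. Also $2^{m^*}\le2V^{-1/k}\le2V^{-a/2}$. Hence $2^{m^*}\sigma_1\le1$ if $V_0$ is small enough.

By (4.2), $km^*\le n/2$. The factor $1/m$ in Lemma 4 therefore allows us to apply Lemma 3 to $\Phi_m$ with $km$ in place of $k$, if $\gamma$ is large enough. Writing $\widehat\Phi_m=\widehat\Phi_m^{(km)}$, we obtain
$$\mathbb P_f\big(|\widehat\Phi_m(x)-\Phi_m\star f(x)|>A\big)\le e^{-km}\pi_{\Phi_m,f}(x),\qquad1\le m\le m^*. \tag{4.4}$$

Call $x$ *retained* if $\widehat\Phi_m(x)>2A$ for all $1\le m\le m^*$. Define
$$\hat f(x)=\widehat K^{(k)}_\sigma(x)\,\mathbf 1\{x\text{ is retained}\}.$$
Let $S_m=\{\Phi_m\star f>A\}$. By Lemmas 2 and 4, $\nu(S_m)\le C2^{mq}W(A)$.

$3^0$. Suppose that $x$ is not retained and $|\hat f(x)-F(x)|>3A$. Since $f\ge0$,
$$\Phi_m\star f(x)\ge|K_\sigma\star f(x)|>3A\qquad\text{for all }m .$$
Thus $x\in S_1$, and one of the events in (4.4) occurs. The expected volume of such points is at most
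$$\nu(S_1)\sum_{m\ge1}e^{-km}\le Ce^{-k}W(A).$$

$4^0$. Now consider the event that $x$ is retained and $|\hat f(x)-F(x)|>3A$. By (4.3) its probability is at most $e^{-k}$. If $x\notin S_m$, retention implies the event in (4.4), so the probability is also at most $e^{-km}\pi_{\Phi_m,f}(x)$.

The space is covered by $S_1$, the sets $S_{m+1}\setminus S_m$ with $1\le m<m^*$, and the complement of $S_{m^*}$. The expected volume of these points is therefore at most
$$e^{-k}\nu(S_1)+\sum_{m=1}^{m^*-1}e^{-km}\nu(S_{m+1})+e^{-km^*}\le Ce^{-k}W(A)+V .$$
Here we used $2^qe^{-k}\le e^{-1}$. Together with $3^0$, this proves (b). ∎

### 4.3. Combining the heights

We intersect confidence intervals, as in [10, 12], but index them by the height.

**Lemma 5.** *Let a function $F$ be attached to each $f\in\Sigma$. Let $U$ be nonincreasing, with $2U(2A)\le U(A)\le CU(2A)$. Suppose that estimators $\hat f_A$, equal to zero for all large $A$, satisfy*
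$$\sup_{f\in\Sigma}\mathbb E_f\,\nu\{|\hat f_A-F|>C_1A\}\le CU(A),\qquad A>0 .$$
*Then one estimator $\hat f$ satisfies $\sup_{f\in\Sigma}\mathbb E_f\,\nu\{|\hat f-F|>A\}\le C'U(A)$ for all $A>0$, where $C'$ depends only on $C$ and $C_1$.*

*Proof.* For $i\in\mathbb Z$ put
$$I_i(x)=\bigcap_{l\ge i}\big[\hat f_{2^l}(x)-C_12^l,\ \hat f_{2^l}(x)+C_12^l\big].$$
These compact intervals increase with $i$ and are nonempty for large $i$. Let $\hat f(x)$ be the least point common to all the nonempty ones. If $F(x)\in I_i(x)$, then $|\hat f(x)-F(x)|\le C_12^{i+1}$. Hence
$$\mathbb E_f\,\nu\{|\hat f-F|>C_12^{i+1}\}\le C\sum_{l\ge i}U(2^l)\le2CU(2^i).$$
The monotonicity and doubling of $U$ complete the proof. ∎

### 4.4. Proof of the upper bounds

**The case $\mu^*\ge1/2$.** We apply Lemma 5 with $F=f$ and $U=V_n$, which (3.1) permits. For $A>A_n$ take $\hat f_A=0$ and use Lemma 2. For $A\le A_n$ put
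$$k=\Big\lceil k_0\ln\frac{eA_n}{A\vee1}\Big\rceil,\qquad V=(2\gamma k_0)^\omega V_n(A).$$
The first condition in (4.2) holds by construction. The second holds for large $n$, because $k=O(\ln n)$ and $V\ge W(A_n)$, which is a multiple of a power of $n$.

If $1<A\le A_n$, then $V\le CV_n(1)\le V_0$ for large $n$. Moreover,
$$e^{-k}W(A)\le(A/A_n)^qW(A)=V_n(A_n)\le V_n(A),$$
so Proposition 1(b) provides $\hat f_A$. If $A\le1$, then
$$e^{-k}\le A_n^{-q}\le\underline L^{-q}V_n(A_n)\le CV_n(A),$$
so Proposition 1(a) provides it. Lemma 5 now gives the estimator $\hat f^*$ of Theorem 3.

For Theorem 2, project $\hat f^*(x)$ onto $[0,M]$. For $f\in\Sigma_M$ this does not increase the error, and makes it at most $M$. The $p$th power of the risk is then at most $C\int_0^MA^{p-1}V_n(A)\,dA$. For $A\le\bar M$,
$$V_n(A)\le V_n(\bar M)\,(\bar M/A)^{p_0}\big(1+\ln(\bar M/A)\big)^\omega ,$$
while $V_n=W$ beyond $A_n$. Since $p_0<p<q$, the integral is at most $C\bar M^pV_n(\bar M)$. This is the upper bound of Theorem 2. With $M=\infty$ it gives the upper bound in the first case of Theorem 1(i).

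**The case $\mu^*<1/2$.** Take $U(A)=\min\{A^{-p_0}(\delta\ln n)^\omega,\ W(A)\}$. The two terms are equal at
$$A_n'=A_n(\ln n)^{-\omega/(q-p_0)}. \tag{4.5}$$
For $A>A_n'$ take $\hat f_A=0$. For $A\le A_n'$ use Proposition 1(a), with $k=\lceil q\ln A_n\rceil=O(\ln n)$ and with $V$ a large constant multiple of $U(A)$. Then (4.2) holds for large $n$, and $e^{-k}\le CW(A_n')\le CU(A)$. Lemma 5 gives
$$\phi_n^p(\Sigma)\le C\int_0^\infty A^{p-1}U(A)\,dA\le C(A_n')^pW(A_n')\le C(\ln n/n)^{p\varrho}.$$

**The boundary $p=p_0$.** Let $J_0=\{j:r_j=p\}$ and put
$$\xi_n^p=(\ln n)^{1-\theta}(\delta\ln n)^\omega,\qquad V(A)=\frac{\xi_n^p}{A^p\ln n},\qquad \sigma^A_j=\begin{cases}(\xi_n/L_j)^{1/\beta_j},&j\in J_0,\\ \sigma_j(A,V(A)),&j\notin J_0.\end{cases} \tag{4.6}$$
For $j\in J_0$ we have $\sigma_j^A=(\ln n)^{1/(p\beta_j)}\sigma_j(A,V(A))$. So (4.1) gives
$$nA^2G(\sigma^A)=\ln n . \tag{4.7}$$

The function $F=T^{J_0}_{\sigma^A}f$ does not depend on $A$, and $\|F-f\|_p\le C\xi_n$ by Lemma 1. We apply Lemma 5 to $F$, with $U(A)=\min\{A^{-1},V(A),W(A)\}$.

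By Markov's inequality and Lemma 2, $\nu\{|F|>A\}\le C\min\{A^{-1},W(A)\}$. If some $\sigma^A_j>1$, then $j\notin J_0$ for large $n$, and also $\nu\{|F|>A\}\le C(L_j/A)^{r_j}\le CV(A)$. Thus $\hat f_A=0$ suffices unless $U(A)=V(A)$ and $\sigma^A\in(0,1]^d$.

In the remaining case $V(A)\le W(A)$. This bounds $A$ by a power of $n$, so $V(A)\ge n^{-b}$ for a constant $b$. Take $\hat f_A=\widehat K^{(k)}_{\sigma^A}$ with $k=\lceil b\ln n\rceil$. By (4.7) and Lemmas 1, 3 and 4, for $C_1$ large enough,
$$\mathbb E_f\,\nu\{|\hat f_A-F|>C_1A\}\le CV(A)+e^{-k}\le CU(A).$$

It remains to bound $\int_0^\infty A^{p-1}U(A)\,dA$. The interval $[n^{-b'},n^{b'}]$ contributes at most $2b'\xi_n^p$. Its complement contributes at most $C(n^{-b'(p-1)}+n^{-b'(q-p)})$, which is $o(\xi_n^p)$ for a large constant $b'$. Hence $\phi_n(\Sigma)\le C\xi_n$. ∎

## 5. Proof of the lower bounds

We use three constructions of finite families of densities. The Cauchy-type base density, the weighted Plancherel argument and the use of positive bumps for $\mu_j<1/2$ come from [13].

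### 5.1. Technical lemmas

Let $f^{(0)}(x)=\prod_ja_0/[\pi(1+a_0^2x_j^2)]$, with $a_0\in(0,1]$. By scaling,
$$\|f^{(0)}\|_{r_j}\le Ca_0^{d(1-1/r_j)},\qquad\|\Delta_{u,j}^{k_j}f^{(0)}\|_{r_j}\le Ca_0^{\beta_j}|u|^{\beta_j}.$$
Fix $a_0$ so small that $Ca_0^{\beta_j}\le\underline L/2$ for all $j$, and $\|f^{(0)}\|_{r_j}\le\underline L/2$ whenever $r_j>1$.

Call $F$ *admissible* if $[F]\le1/2$, $\ 0\le\int F\le1/2$ and $F\ge-f^{(0)}/4$. Then
$$f_F:=\Big(1-\int F\Big)f^{(0)}+F\in\Sigma\qquad\text{and}\qquad f_F\ge f^{(0)}/4 .$$
When $r_j=1$, the condition $\|f_F\|_1\le L_j$ holds because $L_j\ge1$.

Fix a smooth $\lambda^+:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $\lambda^\circ$ be a derivative of $\lambda^+$ of order at least $\max_j\mu_j+1$, normalized so that $\|\lambda^\circ\|_\infty=1$.

For $\sigma\in(0,1]^d$, a *$\sigma$-cell* is a box $y+\prod_j(0,\sigma_j)$ contained in $[0,4]^d$. The *bump* on this cell is $\prod_j\lambda((x_j-y_j)/\sigma_j)$. It is called positive if $\lambda=\lambda^+$ and oscillating if $\lambda=\lambda^\circ$. A box in $[0,4]^d$ with sides $h_j\ge\sigma_j$ contains at least $2^{-d}\prod_jh_j/|\sigma|$ disjoint $\sigma$-cells.

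**Lemma 6.** *Let $F$ be a sum of at most $2V/|\sigma|$ bumps on disjoint $\sigma$-cells. Then*
$$\|F\|_{r_j}\le2V^{1/r_j},\qquad\|\partial_j^{k_j}F\|_{r_j}\le CV^{1/r_j}\sigma_j^{-k_j},\qquad\|\Delta^{k_j}_{u,j}F\|_{r_j}\le CV^{1/r_j}\Big(1\wedge\frac{|u|}{\sigma_j}\Big)^{k_j}.$$
*In particular, $[AF]\le C$ if $\sigma=\sigma(A,V)$.*

Put $\mathcal I(\psi)=\int(\psi\star g)^2/(f^{(0)}\star g)$.

**Lemma 7.** *Let $\psi$ be a bump on a $\sigma$-cell. If it is oscillating, then $\mathcal I(\psi)\le CG(\sigma)$. If it is positive, then*
$$\mathcal I(\psi)\le CG(\sigma)\prod_{j:\,\mu_j\ge1/2}\sigma_j^{-2\mu_j}.$$

### 5.2. Generic lower bound

Consider finitely many disjoint cells, grouped into blocks. Block $b$ consists of $N_b\ge4$ cells of the same size. They carry functions $\psi_{b,1},\dots,\psi_{b,N_b}$, which are translates of one multiple of a bump. Given a function $H$, put
$$F_w=H+\sum_b\psi_{b,w_b},\qquad f_w=f_{F_w},\qquad w\in\prod_b\{1,\dots,N_b\}.$$

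**Proposition 2.** *Suppose that every $F_w$ is admissible and that $64\,n\,\mathcal I(\psi_{b,i})\le\ln N_b$ for all $b,i$. Then, for every nondecreasing $\Psi$ on $[0,\infty)$ with $\Psi(0)=0$,*
$$\inf_{\hat f}\max_w\mathbb E_{f_w}\int\Psi(|\hat f-f_w|)\ge\frac14\sum_b\int\Psi(|\psi_{b,1}|/2).$$

*Proof.* Let $w$ be uniformly distributed. Fix $b$ and condition on the other coordinates of $w$. The integral of $F_w$ does not depend on $w$. So two of the remaining hypotheses differ by $\psi_{b,i}-\psi_{b,i'}$.

Bound the Kullback divergence by the chi-square divergence and use $f_w\ge f^{(0)}/4$. The divergence between the two sample laws is then at most
$$4n\,\mathcal I(\psi_{b,i}-\psi_{b,i'})\le\tfrac14\ln N_b .$$
By Fano's inequality [21], any guess of $w_b$ is wrong with probability at least $1-(\frac14\ln N_b+\ln2)/\ln N_b\ge1/4$.

Let $R_i$ be the integral of $\Psi(|\hat f-f_w|)$ over block $b$ when $w_b=i$. For $i\ne i'$, the triangle inequality and the monotonicity of $\Psi$ give $R_i+R_{i'}\ge2\int\Psi(|\psi_{b,1}|/2)$. Guess $w_b$ by a minimizer of $R_i$. If this guess is wrong, then $R_{w_b}\ge\int\Psi(|\psi_{b,1}|/2)$. Take expectations and sum over $b$. ∎

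By the definitions of $q$ and $\Lambda$, there is $A_0\ge2$ such that for $A\ge A_0$
$$AW(A)\le1,\qquad AW(A)^{1/r_j}\le L_j\ \text{ for all }j,\qquad AW(A)^{1/q_0}\le L(0)^{\beta(0)} .$$
Indeed, $AW(A)^{1/r}$ equals $\Lambda$ for $r=q$ and tends to zero for $r<q$. With (4.1), this gives
$$\sigma(A,V)\in(0,1]^d\quad\text{and}\quad|\sigma(A,V)|\le V\qquad\text{for }A\ge A_0,\ V\le W(A). \tag{5.1}$$
Below, $\varepsilon\in(0,1/4]$ denotes a sufficiently small constant.

### 5.3. First construction. Theorems 2 and 3

We place oscillating bumps on a plateau whose volume is of the largest order that the class allows. Fix $A\ge A_0$ and put
$$W=W(A),\qquad\ell=1+\ln_+(A_n/A),\qquad V=c_1V_n(A),\qquad\eta=\sigma(A,W),\qquad\sigma=\sigma(A,V),$$
where $c_1\le1$. By the definition of $V_n$ and (4.1),
$$\frac WV=c_1^{-1}e^{(q-p_0)(\ell-1)}\ell^{-\omega},\qquad nA^2G(\sigma)\le\ell . \tag{5.2}$$
Since $\sigma_j/\eta_j=(V/W)^{1/(\beta_jr_j)}$, we can fix $c_1$, independently of $A$, $n$ and $\vec L$, so that $\sigma_j\le\eta_j/2$ for all $j$ and
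$$N:=\lfloor4^{-d}W/(2V)\rfloor\ge4\vee e^{(q-p_0)\ell/2}. \tag{5.3}$$

By (5.1), $\lceil W/|\eta|\rceil\le2W/|\eta|\le2/|\eta|$. So the cube contains $\lceil W/|\eta|\rceil$ disjoint $\eta$-cells. Let $H$ be $\varepsilon A$ times the sum of their positive bumps.

The function $H$ equals $\varepsilon A$ on the middle boxes of these cells, which have sides $\eta_j/2$. Together the middle boxes contain at least $4^{-d}W/|\sigma|$ disjoint $\sigma$-cells. From these form $\lceil V/|\sigma|\rceil\le2V/|\sigma|$ blocks of $N$ cells. Let $\psi_{b,i}$ be $\varepsilon A$ times the oscillating bumps.

Then $0\le F_w\le2\varepsilon A$ and $\int F_w\le2\varepsilon AW\le2\varepsilon$. Lemma 6 gives $[F_w]\le C\varepsilon$. So $F_w$ is admissible for small $\varepsilon$, and $\|f_w\|_\infty\le1+2\varepsilon A\le A$. By Lemma 7, (5.2) and (5.3),
$$n\,\mathcal I(\psi_{b,i})\le C\varepsilon^2\ell\le\tfrac1{64}\ln N .$$

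A bump exceeds $1/2$ in absolute value on a fixed fraction of its cell. Proposition 2 with $\Psi(t)=\mathbf 1\{t>\varepsilon A/4\}$ therefore gives
$$\inf_{\hat f}\sup_{f\in\Sigma_A}\mathbb E_f\,\nu\{|\hat f-f|>\varepsilon A/4\}\ge cV_n(A). \tag{5.4}$$

Replacing $A$ by $4A/\varepsilon$ and using (3.1), we obtain the lower bound of Theorem 3.

For large $n$ we have $\bar M\ge A_0$, and (5.4) with $A=\bar M$ gives $\phi_n^p(\Sigma_M)\ge c\bar M^pV_n(\bar M)$. This is the lower bound of Theorem 2. With $M=\infty$ it gives the lower bound in the first case of Theorem 1(i). ∎

### 5.4. Second construction. Theorem 1(i) with $\mu^*<1/2$

Take $A=A_n'$ from (4.5), $V=W(A)$ and $\sigma=\sigma(A,V)$. For large $n$, (5.1) applies, and $nA^2G(\sigma)=\ln n$ by (4.1).

The cube contains at least $2/|\sigma|$ disjoint $\sigma$-cells. Form $\lceil V/|\sigma|\rceil$ blocks of $N=\lfloor1/V\rfloor$ cells, and note that $\ln N\ge c\ln n$. Take $H=0$, and let $\psi_{b,i}$ be $\varepsilon A$ times the positive bumps. As before, every $F_w$ is admissible for small $\varepsilon$.

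If $\mu_j\ge1/2$, then $r_j=q$, so $\sigma_j=(\Lambda/L_j)^{1/\beta_j}$ does not depend on $n$. Hence Lemma 7 gives $n\,\mathcal I(\psi_{b,i})\le C\varepsilon^2\ln n$. For small $\varepsilon$, Proposition 2 with $\Psi(t)=t^p$ yields
$$\phi_n^p(\Sigma)\ge cA^pW(A)\ge c(\ln n/n)^{p\varrho}.\qquad∎$$

### 5.5. Third construction. Theorem 1(ii)

We superpose a logarithmic number of scales, as is done for Besov bodies in the critical case in [5]. With the notation (4.6), put
$$m=\lfloor a_1\ln n\rfloor,\qquad A^{(i)}=2^{-i},\qquad V^{(i)}=V(A^{(i)}),\qquad\sigma^{(i)}=\sigma^{A^{(i)}},\qquad i=1,\dots,m .$$
Fix $a_1\in(0,1)$ so small that $V^{(i)}\le n^{-\omega/2}$ for all $i$ and large $n$. Then all $\sigma^{(i)}_j\le n^{-c}$. By (4.1), $|\sigma^{(i)}|/V^{(i)}$ is at most a power of $\ln n$ times a negative power of $n$. So $|\sigma^{(i)}|\le V^{(i)}$ for large $n$.

Cut the cube into $m$ equal slabs along the first axis. The $i$th slab contains at least $2/(m|\sigma^{(i)}|)$ disjoint $\sigma^{(i)}$-cells. From them form $\lceil V^{(i)}/|\sigma^{(i)}|\rceil$ blocks of $\lfloor1/(mV^{(i)})\rfloor\ge n^{\omega/3}$ cells. On these cells use $\varepsilon A^{(i)}$ times the oscillating bumps, and take $H=0$.

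We have $\int F_w=0$. Also $F_w\ge-f^{(0)}/4$ for small $\varepsilon$, because $|F_w|\le\varepsilon\mathbf 1_{[0,4]^d}$. It remains to bound $[F_w]$.

Let $j\notin J_0$. The numbers $\sigma^{(i)}_j\le1$ form a geometric progression with ratio $2^{(p/r_j-1)/\beta_j}\ne1$. Since $k_j>\beta_j$, Lemma 6 gives
$$\|\Delta_{u,j}^{k_j}F_w\|_{r_j}\le C\varepsilon L_j\sum_i\big(\sigma_j^{(i)}\big)^{\beta_j}\Big(1\wedge\frac{|u|}{\sigma_j^{(i)}}\Big)^{k_j}\le C\varepsilon L_j|u|^{\beta_j}.$$
In the same way, $\|F_w\|_{r_j}\le C\varepsilon L_j$.

Let $j\in J_0$. Then $\sigma_j^{(i)}=\sigma_j$ does not depend on $i$, and $\xi_n=L_j\sigma_j^{\beta_j}$. The scales have disjoint supports, and $\sum_i(A^{(i)})^pV^{(i)}=m\xi_n^p/\ln n\le\xi_n^p$. Hence
$$\|F_w\|_p\le C\varepsilon L_j\sigma_j^{\beta_j},\qquad\|\partial_j^{k_j}F_w\|_p\le C\varepsilon L_j\sigma_j^{\beta_j-k_j}.$$
These two bounds imply $\|\Delta_{u,j}^{k_j}F_w\|_p\le C\varepsilon L_j|u|^{\beta_j}$.

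Thus every $F_w$ is admissible for small $\varepsilon$. By Lemma 7 and (4.7), $n\,\mathcal I(\psi)\le C\varepsilon^2\ln n$ for each function $\psi$ used. Proposition 2 with $\Psi(t)=t^p$ gives
$$\phi_n^p(\Sigma)\ge c\sum_i(A^{(i)})^pV^{(i)}\ge c\,\xi_n^p.\qquad∎$$

### 5.6. Zone of inconsistency. Theorem 1(iii)

Let $H$ be the plateau function of Section 5.3. It is admissible for every $A\ge A_0$. Fix $n$ and let $A\to\infty$. Then $\|f_H-f^{(0)}\|_1\le4\varepsilon AW(A)\to0$, so the total variation distance between the two sample laws tends to zero. On the other hand,
$$\|f_H-f^{(0)}\|_p\ge cAW(A)^{1/p}-o(1).$$
For $p\ge q$, the right-hand side is eventually above a positive constant that does not depend on $n$. Le Cam's two-point bound [21] completes the proof. ∎

## Appendix

### A.1. Proof of Lemma 1

The definition of $\mathcal K_j$ gives
$$T_{j,h}f-f=(-1)^{k_j+1}\int\zeta(u)\,\Delta^{k_j}_{-hu,j}f\,du .$$
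Hence $\|T_{j,h}f-f\|_{r_j}\le CL_jh^{\beta_j}$. The operators $T_{j,h}$ commute and are uniformly bounded on every $\mathbb L_r$. Inserting them one at a time gives the decomposition.

If $\sigma_j=\sigma_j(A,V)$, then $\|e_j\|_{r_j}\le CAV^{1/r_j}$. Markov's inequality gives $\nu\{|e_j|>A/d\}\le CV$, and the second assertion follows. ∎

### A.2. Proof of Lemma 2

We first show that $\nu\{f>A\}\le CW(A)$. If $\Lambda=L_j$ for some $j$ with $r_j=q$, this is Markov's inequality. Otherwise $q=q_0$ and $\Lambda=L(0)^{\beta(0)}$.

In that case put $A^{(i)}=2^{-i}A$, $V^{(i)}=W(A^{(i)})$ and $\sigma^{(i)}=\sigma(A^{(i)},V^{(i)})$ for $i\ge0$. By (4.1), $|\sigma^{(i)}|=V^{(i)}$. The ratios $\sigma^{(i+1)}_j/\sigma^{(i)}_j=2^{(q/r_j-1)/\beta_j}$ are constants.

Pass from $\sigma^{(i)}$ to $\sigma^{(i+1)}$ one coordinate at a time, using
$$(T_{j,h}-T_{j,h'})f=T_{j,h}(f-T_{j,h'}f)-T_{j,h'}(f-T_{j,h}f).$$
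This writes $K_{\sigma^{(i)}}\star f-K_{\sigma^{(i+1)}}\star f$ as a sum of $2d$ terms $\pm K_{\tilde\sigma}\star e$. In each of them $|\tilde\sigma|\ge cV^{(i)}$, and $\|e\|_{r_j}\le CA^{(i)}(V^{(i)})^{1/r_j}$ for some $j$. Hölder's inequality gives
$$\|K_{\tilde\sigma}\star e\|_\infty\le C|\tilde\sigma|^{-1/r_j}\|e\|_{r_j}\le CA^{(i)} .$$
Also $\|K_{\sigma^{(i)}}\star f\|_\infty\le C/V^{(i)}\to0$. Summing over $i$, we get $\|K_{\sigma^{(0)}}\star f\|_\infty\le C_2A$. By Lemma 1, $\nu\{f>(C_2+1)A\}\le CW(A)$, and rescaling $A$ gives the claim.

Since $q>1$, every set $E$ of finite measure now satisfies
$$\int_Ef\le\int_0^\infty\min\{\nu(E),CW(t)\}\,dt\le C\Lambda\,\nu(E)^{1-1/q}.$$
The same bound holds for all translates of $f$. Hence $\int_E|\mathfrak m\star f|\le C\|\mathfrak m\|\Lambda\,\nu(E)^{1-1/q}$. Take $E=\{|\mathfrak m\star f|>A\}$, which has finite measure because $\mathfrak m\star f$ is integrable. ∎

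### A.3. Proof of Lemma 3

Put $v=D_\Phi^2\star(f\star g)$ and $\pi_{\Phi,f}=v/(Q\|D_\Phi\|_2^2)$. Then $0\le\pi_{\Phi,f}\le1$ and $\int\pi_{\Phi,f}=1/Q\le1$. By Plancherel's theorem and Assumption C, $\|D_\Phi\|_2^2\le C\|\Phi\|_{\vec\mu}^2$.

Each group has at least $n/(4k)$ observations. By Chebyshev's inequality, its mean deviates from $\Phi\star f(x)$ by more than $A$ with probability at most
$$\frac{4kv(x)}{nA^2}\le\frac{\pi_{\Phi,f}(x)}{4e},$$
provided $c_*$ is small enough. The median deviates by more than $A$ only if at least $k$ of the independent group means do. This has probability at most
$$\binom{2k-1}{k}\Big(\frac{\pi_{\Phi,f}(x)}{4e}\Big)^k\le e^{-k}\pi_{\Phi,f}(x).\qquad∎$$

### A.4. Proof of Lemma 4

The $\mathcal K_j$ are supported in $[-1,1]$, where $\chi=\chi_m=1$. So $\Phi_m\ge|K_\sigma|$. The bound on $\|\Phi_m\|_1$ follows from $\|\chi_m\|_1\le C2^m$.

A factor $h^{-1}\varphi(\cdot/h)$ of a tensor product contributes to $\|\cdot\|^2_{\vec\mu}$ the factor
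$$\int|\check\varphi(ht)|^2(1+t^2)^\mu\,dt=h^{-2\mu-1}\int|\check\varphi(u)|^2(h^2+u^2)^\mu\,du .$$
For $h\le1$ and $\varphi\in\{\mathcal K_j,\chi\}$, the last integral is bounded. It remains to show that it is at most $C/m$ when $\varphi=\chi_m$, $h\le2^{-m}$ and $\mu\ge1/2$.

We have $m\check\chi_m(u)=\sum_{i=0}^{m-1}2^i\check\chi(2^iu)$ and $|\check\chi(u)|\le C(1+|u|)^{-\mu-2}$. Therefore
$$m|\check\chi_m(u)|\le C\min\{2^m,\ |u|^{-1},\ |u|^{-\mu-2}\}.$$
The region $|u|>1$ contributes at most $C/m^2$. For $|u|\le1$, the condition $\mu\ge1/2$ gives $(h^2+u^2)^\mu\le C(2^{-m}+|u|)$. So this region contributes at most
$$\frac C{m^2}\int_{-1}^1\frac{du}{2^{-m}+|u|}\le\frac Cm .\qquad∎$$

### A.5. Proof of Lemma 6

The function $F$ is supported in a set of volume at most $2V$. Moreover, $|F|\le1$ and $|\partial_j^{k_j}F|\le C\sigma_j^{-k_j}$. This gives the first two bounds. The third follows from
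$$\|\Delta^k_{u,j}F\|_r\le\min\{2^k\|F\|_r,\ |u|^k\|\partial_j^kF\|_r\}.$$
For the last assertion, use $AV^{1/r_j}=L_j\sigma_j^{\beta_j}$, $\sigma_j\le1$ and $k_j>\beta_j$. ∎

### A.6. Proof of Lemma 7

The density $g$ has mass at least $1/2$ in some cube. Hence $f^{(0)}\star g(x)\ge c\prod_j(1+x_j^2)^{-1}$. Translation by a vector of $[0,4]^d$ changes this weight by a bounded factor, so we may suppose that the cell has its corner at the origin. Plancherel's theorem then gives
$$\mathcal I(\psi)\le C\sum_J\int(\psi\star g)^2(x)\prod_{j\in J}x_j^2\,dx\le C\sum_J\|\mathfrak D^J(\check\psi\,\check g)\|_2^2 .$$
Put $\tilde\lambda=|\check\lambda|+|\check\lambda'|$. By the Leibniz rule, Assumption B and $\sigma_j\le1$,
$$\mathcal I(\psi)\le C\prod_j\sigma_j^2\int\tilde\lambda^2(\sigma_jt)(1+t^2)^{-\mu_j}\,dt .$$
The $j$th factor is at most
$$\min\Big\{\sigma_j\int\tilde\lambda^2(u)\,du,\ \ \sigma_j^{2\mu_j+1}\int\tilde\lambda^2(u)|u|^{-2\mu_j}\,du\Big\}.$$
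The first integral is always finite. The second is finite if $\mu_j<1/2$. It is also finite if $\lambda=\lambda^\circ$, since then $\tilde\lambda(u)=O(|u|^{\mu_j})$ at the origin. Both assertions follow. ∎

## References

[1] Birgé, L. (2014). Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields* **158** 533–574.

[2] Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 569–609.

[3] Donoho, D.L., Johnstone, I.M., Hoch, J.C. and Stern, A.S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81. (An earlier study of gains from positivity, in discrete inverse problems.)

[4] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

[5] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1997). Universal near minimaxity of wavelet shrinkage. In *Festschrift for Lucien Le Cam* 183–218. New York: Springer.

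[6] Fan, J. (1993). Adaptively local one-dimensional subproblems with application to a deconvolution problem. *Ann. Statist.* **21** 600–610.

[7] Fan, J. and Koo, J.-Y. (2002). Wavelet deconvolution. *IEEE Trans. Inform. Theory* **48** 734–747.

[8] Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159** 479–543.

[9] Goldenshluger, A. and Lepski, O. (2020). Minimax estimation of norms of a probability density: I. Lower bounds. arXiv:2008.10979.

[10] Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

[11] Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* **121** 137–170.

[12] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

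[13] Lepski, O.V. and Willer, T. (2017). Lower bounds in the convolution structure density model. *Bernoulli* **23** 884–926.

[14] Lepski, O.V. and Willer, T. (2017). Estimation in the convolution structure density model. Part II: adaptation over the scale of anisotropic classes. arXiv:1704.04420.

[15] Lepski, O.V. and Willer, T. (2019). Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Statist.* **47** 233–287.

[16] Marteau, C. and Sart, M. (2023). Deconvolution for some singular density errors via a combinatorial median of means approach. *Math. Stat. Learn.* **6** 51–85.

[17] Nemirovsky, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

[18] Pérez Lázaro, F.J. (2008). Embeddings for anisotropic Besov spaces. *Acta Math. Hungar.* **119** 25–40.

[19] Rebelles, G. (2015). Structural adaptive deconvolution under $L_p$-losses. arXiv:1504.06246.

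[20] Sart, M. (2021). Minimax bounds for Besov classes in density estimation. *Electron. J. Stat.* **15** 3184–3216.

[21] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
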